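# How large must the model be? Sharp precision limits for model-following control without peaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-gain model-following control (MFC) avoids peaking by simulating a model whose order is the relative degree $n$ of the process. We determine the precision available with $m\le n$ controller states, for feedback-linearised single-input processes with exactly measured state and bounded matched perturbations. For linear time-invariant controllers with arbitrary initialisation, bandwidth $\omega\ge1$ and peak bound $M$ above a fixed threshold, the best disturbance gain has order $\max\{(M\omega^m)^{-1},\omega^{-n}\}$. We then consider sampled controllers with period $h$, a fixed and sufficiently large peak bound, and a clock that is not counted as memory. The best uniform-in-time error in following a given linear model has order $h^m$ for linear controllers, and $h^{\min\{m+1,n\}}$ for nonlinear controllers with continuously initialised memory. With finite memory, precision of order $h^r$, $1\le r\le n$, takes $\binom r2\log_2(1/h)+O(1)$ bits.

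**Keywords:** Model-following control, peaking, controller order, performance limitations, sampled-data control

## 1 Introduction

A model-following controller simulates the desired closed loop in a model control loop (MCL), and a process control loop (PCL) keeps the process near that simulation. Tietze, Wulff and Reger [1] show that a high-gain PCL gives arbitrary precision, and that starting the model at the process state attenuates peaking. They also reduce the simulated model from a copy of the process to a chain of $n$ integrators. This raises a question: can the model be reduced further, and what does each removed state cost?

Lower bounds on peaking go back to Izmailov [2], see also [3, 4]. They concern fast pole placement by static feedback. MFC escapes them by adding states and choosing their initial values. Other ways of recovering a nominal transient are known. Integral sliding modes use one auxiliary state per input [5], and integral higher-order sliding modes use a complete transient trajectory [6]. Disturbance observers and extended observers serve the same purpose [7, 8]. Under sampling, sliding modes of order $r$ have accuracy $O(h^r)$ [9]. These results analyse particular designs and do not bound what other controllers of the same size can achieve.

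Minimal controller orders are known in output regulation [10, 11], where they are dictated by an exosystem. Information constraints on controller memory have been studied in the linear-quadratic-Gaussian setting [12]. We know of no earlier result that determines the precision of peaking-free control as a function of controller memory.

**Contribution:** We answer the question for controllers that compute the auxiliary input of the feedback linearisation from the exactly measured tracking error.

- One model state suffices for arbitrary precision, with a control bound independent of the gain (Theorem 1).
- For linear time-invariant controllers, we find the trade-off between order, peak, bandwidth and precision up to constants (Theorem 2). The order used in [1] is minimal for the rate that design attains. For a prescribed nominal response we also find the exact asymptotic constant (Theorem 3).
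- For sampled controllers with a clock and a fixed, sufficiently large peak bound, we find the optimal order of the model-following error (Theorem 4). If the memory is initialised continuously, nonlinearity saves exactly one state. The lower bound covers discontinuous feedback, including sliding modes.
- In the same sampled setting, we find the necessary number of memory bits up to an additive constant (Theorem 5).

**Structure:** Section 2 fixes the setting and Section 3 reduces the model. Sections 4 and 5 give the limits for continuous-time and sampled controllers. Section 6 evaluates them for cruise control. The appendix contains the proofs.

## 2 Problem Definition

As in [1], the process is
$$
\dot\xi=A\xi+B\big(a(\xi,\eta)+b(\xi,\eta)u+\Delta(\xi,\eta,t)\big),\qquad \dot\eta=q(\xi,\eta),\qquad y=\xi_1. \tag{1}
$$
Here $(A_j,B_j)$ denotes the Brunovský pair of dimension $j$, and $(A,B)=(A_n,B_n)$. The functions $a,b$ are continuous, with $|b|\ge b_{\rm m}>0$. The internal dynamics are locally Lipschitz and input-to-state stable (ISS) with input $\xi$. The perturbation is locally Lipschitz in the state, piecewise continuous in time, and satisfies
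$$|\Delta|\le\delta+L_\Delta\|\xi\|.$$
Throughout, $\|\cdot\|$ is the maximum norm and $e_j$ is the $j$th unit vector. The reference $\xi_{\rm d}=(y_{\rm d},\dots,y_{\rm d}^{(n-1)})^\top$ satisfies $\|\xi_{\rm d}\|\le r_{\rm d}$, and $y_{\rm d}^{(n)}$ is continuous and bounded.

With $u=(-a+y_{\rm d}^{(n)}+v)/b$, the tracking error $x=\xi-\xi_{\rm d}$ obeys
$$
\dot x=Ax+B(v+d),\qquad x(0)=x^0, \tag{2}
$$
where $d(t)$ is the value of $\Delta$ along the solution. All controllers below compute $v$ from $x$. Sections 4 and 5 treat $d$ as a bounded, piecewise continuous function of time. Such functions are admissible perturbations, so the lower bounds apply to (1).

Let $A-Bk^\top$ be Hurwitz, with characteristic polynomial $p$. The exactly initialised MCL of [1] generates
$$
x^\star(t)=\Phi(t)x^0,\qquad \Phi(t)=e^{(A-Bk^\top)t}.
$$
The model-following error is $x_1-x_1^\star$. For a stable transfer function $g$, we write $\|g\|_1$ for the $L^1$ norm of its impulse response plus the modulus of its feedthrough.

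## 3 Model-Following Control with a Reduced Model

We simulate only the last $m$ integrators and take the other model coordinates from the process. Let $\Pi$ select the last $m$ components of a vector. For $z\in\mathbb R^m$, put $\hat x=(x_1,\dots,x_{n-m},z^\top)^\top$ and
$$
\dot z=\Pi(A-Bk^\top)\hat x,\qquad z(0)=\Pi x^0,\qquad v=-k^\top\hat x-\tilde k_\varepsilon^\top(\Pi x-z). \tag{3}
$$
Here $\tilde k_\varepsilon=(\tilde k_1\varepsilon^{-m},\dots,\tilde k_m\varepsilon^{-1})^\top$, with $A_m-B_m\tilde k^\top$ Hurwitz. For $m=n$ and $\tilde k=k$, this is the controller of [1]. For $m=1$, it is a high-gain relative of the integral sliding mode [5].

**Theorem 1.** *Let $1\le m\le n$ and $\Theta=\delta+L_\Delta r_{\rm d}$. There are $C,\bar\varepsilon>0$, depending only on $k,\tilde k,L_\Delta$, such that for $\varepsilon\le\bar\varepsilon$ every solution of (1), (3) is bounded and*
$$
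\sup_t|x_1-x_1^\star|\le C\varepsilon^m(\Theta+L_\Delta\|x^0\|),\qquad \sup_t|v|\le C(\Theta+\|x^0\|),
$$
$$
\limsup_{t\to\infty}|x_1|\le C\varepsilon^m\Theta,\qquad \limsup_{t\to\infty}\|x\|\le C\varepsilon\Theta .
$$
*On compact sets of initial states, $u$ is bounded uniformly in $t$ and $\varepsilon$.*

*Proof.* See the appendix.

Thus both qualitative benefits of high-gain MFC survive with a single state. The next two sections show that the lower rate of a smaller model is unavoidable.

## 4 Limits of Linear Time-Invariant Designs

### 4.1 Order, Peak and Precision

Consider any controller
$$
\dot z=Fz+Gx,\qquad v=Hz+Kx,\qquad z(0)=\iota(x^0)\in\mathbb R^m \tag{4}
$$
for which the closed-loop matrix is Hurwitz. The initialisation $\iota$ is an arbitrary map. We use three figures of merit.

- The *bandwidth* is the spectral radius of the closed-loop matrix.
- The *peak* is the supremum of $|v(t)|$ over $t\ge0$ and $\|x^0\|\le1$, with $d=0$.
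- The *disturbance gain* $E$ is the norm $\|\cdot\|_1$ of the transfer function from $d$ to $x_1$. It is the worst value of $\limsup|x_1|$ for $|d|\le1$.

Let $E_m(M,\omega)$ be the infimum of $E$ over controllers of order $m$ with peak at most $M$ and bandwidth at most $\omega$. No model is prescribed here.

**Theorem 2.** *There are $c,C,M_0>0$, depending only on $n$, such that for $0\le m\le n$, $\omega\ge1$ and $M\ge M_0$,*
$$
c\,\max\Big\{\frac1{M\omega^m},\frac1{\omega^n}\Big\}\le E_m(M,\omega)\le C\,\max\Big\{\frac1{M\omega^m},\frac1{\omega^n}\Big\}.
$$
*The lower bound holds for all $M\ge1$.*

*Proof.* See the appendix.

Precision of order $\omega^{-n}$ therefore forces a peak of order at least $\omega^{n-m}$. Single-loop high gain and the MFC of [1] are the extreme cases $m=0$ and $m=n$. Between them, each state removes one power of $\omega$ from the peak. For a fixed peak, the rate $\varepsilon^m$ of Theorem 1 is optimal.

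The upper bound uses a controller of disturbance-observer type, cf. [7]. Let $D,f$ be real monic polynomials of degree $m$, with $f$ Hurwitz. Let $F$ be the companion matrix of $D$, and choose $H$ so that $F+B_mH$ has characteristic polynomial $f$. Set
$$
\zeta=z+B_mx_n,\qquad \dot z=F\zeta+B_mk^\top x,\qquad v=-k^\top x+H\zeta,\qquad \zeta(0)=0. \tag{5}
$$
Then $\dot\zeta=(F+B_mH)\zeta+B_md$. The closed-loop polynomial is $pf$, and $x=x^\star$ when $d=0$. For $m=0$, (5) means $v=-k^\top x$.

### 4.2 The Exact Constant

Say that (4) *matches the model* if $x=x^\star$ for every $x^0$ when $d=0$. Let $E_m^\star(\omega)$ be the infimum of $E$ over matching controllers of order $m$ and bandwidth at most $\omega$.

**Theorem 3.** *For fixed $k$ and $1\le m\le n$,*
$$
\lim_{\omega\to\infty}\omega^mE^\star_m(\omega)=\gamma_m:=\min\{\|D/p\|_1: D\text{ real and monic},\ \deg D=m\}.
$$
*Moreover, $\gamma_n=1$. Every sequence of matching controllers of order $n$ with bandwidth bounds $\omega\to\infty$ and $\omega^nE\to1$ satisfies $\det(sI-F)\to p(s)$.*

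*Proof.* See the appendix.

The last assertion resembles the internal model principle [10]. An asymptotically optimal controller of order $n$ must, in the limit, contain the poles of the MCL.

## 5 Limits of Nonlinear and Time-Varying Designs

For general controllers, a sampling period $h\le1$ takes the place of the bandwidth. With $t_i=ih$, consider
$$
z^{i+1}=\mathcal F_i(z^i,x(t_i)),\qquad v(t)=\mathcal G(t,z^i,x(t_i))\quad\text{for }t\in[t_i,t_{i+1}). \tag{6}
$$
The memory $z^i$ belongs to a set $Z$, and $z^0$ is fixed. Thus $\mathcal F_0$ performs the initialisation. The map $\mathcal G$ is piecewise continuous in $t$. We distinguish three classes.

- *Linear of order $m$:* $Z=\mathbb R^m$, $z^0=0$, and all maps are linear in $(z,x)$.
- *Continuously initialised of order $m$:* $Z=\mathbb R^m$ and $\mathcal F_0(z^0,\cdot)$ is continuous. The other maps may depend on $(z,x)$ arbitrarily.
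- *Finite:* $Z$ is finite and the maps are arbitrary. The memory has $\log_2|Z|$ bits.

Some regularity is needed in the second class, since a discontinuous map can encode $x^0$ in one real number.

The peak is defined as before. For fixed $\delta>0$, the *following error* is
$$
\mathcal E=\sup\{|x_1(t)-x_1^\star(t)|:\ t\ge0,\ \|x^0\|\le1,\ |d|\le\delta\}.
$$
The transient is included because bounded memoryless sliding-mode controllers already have ultimate accuracy $O(h^n)$ [9].

### 5.1 Real-Valued Memory

**Theorem 4.** *Fix $k$, $\delta>0$ and $m\ge0$. There are $M_1,h_0>0$ such that, for $M\ge M_1$ and $h\le h_0$, the infimum of $\mathcal E$ over controllers (6) of order $m$ with peak at most $M$ satisfies*
$$
\inf\mathcal E\asymp
\begin{cases}
h^{\min\{m,n\}}&\text{for linear controllers},\\
h^{\min\{m+1,n\}}&\text{for continuously initialised controllers}.
\end{cases}
$$
*The implied constants depend on $k,\delta,m,M$ but not on $h$. The attaining controllers satisfy $|v|\le M_1$ for all $\|x^0\|\le1$ and $|d|\le\delta$.*

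*Proof.* See the appendix.

So precision of order $h^r$, $1\le r\le n$, needs $r$ linear states or $r-1$ nonlinear states. Time variation alone saves nothing.

Both rates are attained by a sampled version of (3), where we may assume $m\le n$. Put
$$
\Lambda=\operatorname{diag}(h^n,\dots,h),\qquad \hat A=e^{A_m},\qquad \hat B=\int_0^1e^{A_m\tau}B_m\,d\tau.
$$
The pair $(\hat A,\hat B)$ is controllable. Choose $\kappa$ so that $\mathcal N=\hat A-\hat B\kappa^\top$ is nilpotent. Let $\hat x^0=x^0$, and for $i\ge1$ let $\hat x^i$ consist of $x_1(t_i),\dots,x_{n-m}(t_i)$ followed by $z^i$. Define
$$
\begin{aligned}
z^{i+1}&=\Pi\Phi(h)\hat x^i,& \zeta^i&=\Pi\Lambda^{-1}(x(t_i)-\hat x^i),\\
v(t)&=-k^\top\Phi(t-t_i)\hat x^i+\tilde v_i,\qquad& \tilde v_i&=-\kappa^\top(\zeta^i-w_ie_1).
\end{aligned} \tag{7}
$$
For $m=0$, take $\tilde v_i=w_i$. The linear design has $w_i=0$.

For the nonlinear design, let $m<n$ and $\ell=n-m$. Fix $T\in(0,1]$ such that $\|\Phi(t)-I\|\le\frac12$ for $|t|\le T$. For $h\le T$, put $P=\lfloor T/h\rfloor$ and $\tau_i=(i\bmod P)h$. With constants $U,\Gamma$ independent of $h$, set
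$$
w_i=-U\sin\frac{e_\ell^\top\Phi(-\tau_i)\hat x^i}{\Gamma h^{m+1}}. \tag{8}
$$
Along model trajectories, the numerator is constant on each block of $P$ samples. The sine traps it within about one period of its initial value, whatever that value is. The process thereby retains a number that the controller no longer stores.

### 5.2 Finite Memory

**Theorem 5.** *Fix $k$ and $\delta>0$. There are $M_1,h_0,C_0>0$ such that, for $M\ge M_1$, $h\le h_0$ and $\rho\ge C_0h^n$, the least number of bits of a controller (6) with peak at most $M$ and $\mathcal E\le\rho$ is*
$$
\sum_{j=1}^n\max\Big\{0,\log_2\frac{h^j}{\rho}\Big\}+O(1).
$$
*The $O(1)$ term is bounded in terms of $k,\delta,M$. For $\rho=C_0h^r$ with integer $1\le r\le n$, the number is $\binom r2\log_2(1/h)+O(1)$.*

*Proof.* See the appendix.

For given $r$, the leading term does not depend on $n$. Storing the model state at resolution $h^r$ would take about $nr\log_2(1/h)$ bits. Our controller stores only the trailing digits and recovers the leading ones from the measurement. This device comes from source coding with side information [13, 14].

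**Remark (clock).** The two nonlinear designs use the periodic clock $\tau_i$. In the finite design, an internal counter would add $\log_2(1/h)+O(1)$ bits. We do not determine whether the clock can be dropped at no cost.

**Remark (state-dependent perturbations).** Except for the linear design with $m=0$, the proofs give $\|x-x^\star\|\le Ch$ for every $x^0$. Given a bounded set of initial errors, design for the bound $\delta+L_\Delta(r_{\rm d}+\sup\|x^\star\|+1)$. This dominates $|\Delta|$ as long as $\|x-x^\star\|\le1$, and hence for all time if $Ch<1$. The upper bounds therefore carry over to (1) for small $h$.

## 6 Case Study: Cruise Control

The cruise controller of [1] has $n=2$ and $p(s)=(s+1)^2$. We evaluate its error dynamics (2) in closed form, at bandwidth $\omega=1/\varepsilon\ge1$. Every matching controller has peak
$$\sup_{t\ge0}(|t-1|+|t-2|)e^{-t}=3.$$

With $m=1$ and $\tilde k=1$, design (3) simulates only the acceleration error:
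$$
\dot z=-x_1-2z,\qquad v=-x_1-2z-(x_2-z)/\varepsilon .
$$
Its disturbance transfer function is $(s+2)/((s+1)^2(s+\omega))$.

To find $\gamma_1$, write $D=s+1-\beta$. Then $\|D/p\|_1=1-\beta+2\beta e^{-1/\beta}$ for $\beta>0$, and the norm is at least $1$ otherwise. The minimum is $\gamma_1\approx0.627$, at $\beta\approx0.596$.

| Design | States | Peak | Disturbance gain |
|---|---|---|---|
| Single loop of [1] | 0 | $\ge\varepsilon^{-2}+2\varepsilon^{-1}$ | $\varepsilon^2$ |
| Reduced model (3) | 1 | 3 | $2\varepsilon$ |
| Design (5), optimal $D$, $f=s+\omega$ | 1 | 3 | $(\gamma_1+o(1))\varepsilon$ |
| MFC of [1] | 2 | 3 | $\varepsilon^2$ |

By Theorem 3, the last two rows are asymptotically optimal among matching controllers (4) of their order, including the constant.

## 7 Conclusion

One state removes peaking from high-gain model following. For linear controllers, each further state up to the relative degree adds exactly one order of precision. Under sampling and with a clock, nonlinear controllers with continuously initialised memory need exactly one state fewer, and the required number of bits is known up to an additive constant. Measurement noise and multi-input processes are not covered here.

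## Appendix

The symbols $c,C$ denote positive constants whose values may change from line to line.

### Proof of Theorem 1

*i) Linear estimates.* Put $\zeta=\Pi x-z$ and $e_0=0$. From (2) and (3),
$$
\dot\zeta=(A_m-B_m\tilde k_\varepsilon^\top)\zeta+B_md,\qquad
\tfrac{d}{dt}(\hat x-x^\star)=(A-Bk^\top)(\hat x-x^\star)+e_{n-m}\zeta_1,
$$
with zero initial values. Let $\tilde p$ be the characteristic polynomial of $A_m-B_m\tilde k^\top$. The transfer function from $d$ to $\zeta_j$ is $\varepsilon^{m+1-j}(\varepsilon s)^{j-1}/\tilde p(\varepsilon s)$. Its norm is at most $C\varepsilon^{m+1-j}$.

Since $x-\hat x=(0,\zeta)$, for $\varepsilon\le1$ the gains from $d$ to $x_1-x_1^\star$, $x-x^\star$ and $v+k^\top x^\star$ are at most $C\varepsilon^m$, $C\varepsilon$ and $C$, respectively.

*ii) The perturbation.* On every compact interval $[0,t]$ of existence,
$$
\sup|d|\le\Theta+CL_\Delta\|x^0\|+CL_\Delta\varepsilon\sup|d|.
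$$
Choose $\bar\varepsilon\le1$ with $CL_\Delta\bar\varepsilon\le\frac12$. Then $|d|\le2\Theta+2CL_\Delta\|x^0\|$. Together with i) and ISS, this gives global existence, boundedness and the two uniform estimates.

Since $x^\star\to0$, the same argument gives $\limsup|d|\le2\Theta$, and the ultimate bounds follow. The bounds on $\xi,\eta,v$ are uniform in $\varepsilon$ and on compact sets of initial states. So is the bound on $u$, because $a$ is continuous and $|b|\ge b_{\rm m}$. ∎

### Proof of Theorem 2

Let $D(s)=\det(sI-F)$, and let $\chi(s)=\sum_j\chi_js^j$ be the closed-loop characteristic polynomial. A Schur complement gives
$$
\chi(s)=D(s)\Big(s^n-\big(K+H(sI-F)^{-1}G\big)(1,s,\dots,s^{n-1})^\top\Big).
$$
Hence the transfer function from $d$ to $x_1$ is $D/\chi$.

*i) The peak bounds every coefficient of $\chi$.* Fix $0\le j<n$, and take $d=0$ and $x^0=e_{j+1}$. Whatever $z(0)$ is, the Laplace transforms of $x_1$ and $v$ have the form $X_1=R/\chi$ and $V=N/\chi$, with polynomials $R,N$ of degree less than $n+m$. Since $X_1=s^{-j-1}+s^{-n}V$,
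$$
V=-\frac{s^{n-j-1}Q}{\chi},\qquad Q=\chi-s^{j+1}R,\qquad \deg Q\le m+j. \tag{9}
$$
The coefficient of $s^j$ in $Q$ is $\chi_j$.

For real $s\in[\omega,2\omega]$ we have $|V(s)|\le M/s$ and $|\chi(s)|\le(3\omega)^{n+m}$. Therefore
$$|Q(s)|\le3^{n+m}M\omega^{m+j}.$$
Apply equivalence of norms on polynomials of degree less than $2n$ to $\tau\mapsto Q(\omega\tau)$, $\tau\in[1,2]$. This yields
$$
|\chi_j|\le CM\omega^m. \tag{10}
$$
For $j\ge n$, (10) follows from $|\chi_j|\le\binom{n+m}{j}\omega^{n+m-j}$ and $M,\omega\ge1$.

*ii) Lower bound.* Since $D$ is monic, equivalence of norms also gives $\max_{|\nu|\le\Omega}|D(\mathrm i\nu)|\ge c\,\Omega^m$ for every $\Omega>0$. Moreover, $E\ge|D(\mathrm i\nu)/\chi(\mathrm i\nu)|$ for all real $\nu$.

Taking $\Omega=1$ and using (10) gives $E\ge c/(M\omega^m)$. Taking $\Omega=\omega$ and using $|\chi(\mathrm i\nu)|\le(2\omega)^{n+m}$ gives $E\ge c\,\omega^{-n}$.

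*iii) Upper bound.* For $1\le\mu\le\omega$, use (5) with
$$p=(s+1)^m(s+\mu)^{n-m},\qquad D=s^m,\qquad f=(s+\omega)^m.$$
The bandwidth is at most $\omega$. From $\|s/(s+\lambda)\|_1=2$ and $\|1/(s+\lambda)\|_1=1/\lambda$ for $\lambda>0$, we get $E\le2^m\mu^{m-n}\omega^{-m}$.

For $d=0$, the control is that of the static feedback $-k^\top x$. So (9) applies with $\chi=p$, and $Q$ is the truncation of $p$ to degree $j$. The coefficients of $p$ are at most $2^n\mu^{n-m}$. For $l<n$, the impulse response of $s^l/p$ is bounded by $2^l$: estimate one factor $1/(s+\lambda)$ in the supremum norm and the others in $\|\cdot\|_1$.

The peak is thus at most $M_0\mu^{n-m}$, with $M_0=n^24^n$. This settles $m=n$. For $m<n$, choose $\mu^{n-m}=\min\{M/M_0,\omega^{n-m}\}$. ∎

### Proof of Theorem 3

*i) Upper bound.* The minimum exists because $D\mapsto\|D/p\|_1$ is a norm on polynomials of degree at most $m$. Design (5) with a minimiser $D$ and $f=(s+\omega)^m$ gives $\omega^mE_m^\star(\omega)\le\gamma_m$ for large $\omega$.

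*ii) Lower bound.* For a matching controller and $x^0=e_n$, we have $1/p=X_1=R/\chi$. Hence $\chi=pf$, with $f$ monic and Hurwitz of degree $m$.

Take a sequence with $\omega\to\infty$ and $\omega^mE\to\gamma<\infty$. The functions $g=\omega^mD/(pf)$ satisfy $\|g\|_1\to\gamma$. Since $f$ has positive coefficients,
$$
c\le\max_{0\le s\le1}|D(s)|\le Cf(1)\,\omega^{-m}\le C(1+\omega)^m\omega^{-m}.
$$
So the polynomials $D$ are bounded and $f(1)\ge c\,\omega^m$. All roots of $f$ have modulus at most $\omega$, so the latter inequality forces each of them to tend to infinity. Thus $f(s)/f(0)\to1$ for every fixed $s$.

Pass to a subsequence along which $D\to D_\infty$ and $\omega^m/f(0)\to\beta\in[1,\infty)$. The impulse responses of $g$ have a weak-$*$ limit point among the finite measures on $[0,\infty)$. Its total variation is at most $\gamma$. Testing against $e^{-st}$, $s>0$, shows that its Laplace transform is $\beta D_\infty/p$. Hence
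$$\gamma\ge\|D_\infty/p\|_1\ge\gamma_m.$$

*iii) Full order.* For $m=n$ we have $\|D/p\|_1=1+\|(D-p)/p\|_1$. Thus $\gamma_n=1$. If $\gamma=1$, every limit point $D_\infty$ equals $p$. ∎

### Proof of Theorem 4

*i) Three elementary facts.* The substitution $x\mapsto\Lambda^{-1}x$, $t=h\tau$ leaves the integrator chain unchanged. Put $\mathcal B=\Lambda[-1,1]^n$, a subset of the unit ball. Variation of constants, controllability and observability give the following, with $c_r,c_o>0$ independent of $h$.

- **(a)** If $\psi'=A\psi+Bg$ on $[0,1]$, then $\|\psi\|\le3\|\psi(0)\|+\sup|g|$ there.
- **(b)** Every vector in $c_r\delta\mathcal B$ is the effect on the state of some perturbation $|d|\le\delta$ acting during one sampling interval.
- **(c)** $\int_1^2|e_1^\top\Phi(t)\alpha|\,dt\ge c_o\|\alpha\|$ for all $\alpha\in\mathbb R^n$.

The control on $[0,h)$ does not depend on $d$. Comparing $d=\delta$ with $d=-\delta$ shows that every controller has $\mathcal E\ge\delta h^n/n!$. This is the lower bound for $m\ge n$. In steps ii) and iv), assume $m<n$.

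*ii) Lower bound for linear controllers.* Let $x(t;\alpha)$ be the unperturbed solution starting at $\alpha$. For $1\le i\le\lfloor1/h\rfloor$, consider the linear map that sends $\alpha$ to $z^i$ together with the first $n-m-1$ components of $x(t_i;\alpha)$. It takes values in $\mathbb R^{n-1}$, so its kernel contains a vector $\alpha^i$ of norm one.

By (a), applied in unscaled time, $\|x(t_i;\alpha^i)\|\le3+M$. Only the last $m+1$ components of this vector can be nonzero. With $\lambda=c_r\delta h^{m+1}/(3+M)$, it follows that $\lambda x(t_i;\alpha^i)\in c_r\delta\mathcal B$. By (b), this vector is produced by a perturbation $d_i$ supported on $[t_{i-1},t_i)$.

Run the closed loop from $x^0=0$ with $d=d_i$. Then $v=0$ before $t_i$, and $z^i=0$. Hence the solution equals $\lambda x(t;\alpha^i)$ for $t\ge t_i$.

If $\mathcal E\ge c_o/2$, there is nothing to prove. Otherwise (c) gives $\int_1^2|x_1(t;\alpha^i)|\,dt\ge c_o/2$ for each $i$. So there is $t^*\in[1,2]$ with
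$$\sum_i|x_1(t^*;\alpha^i)|\ge\frac{c_o}{4h}.$$
The supports of the $d_i$ are disjoint, so $d=\sum_i\pm d_i$ is admissible. Choosing the signs to align the responses at $t^*$ gives $\mathcal E\ge\lambda c_o/(4h)=c\,h^m$.

*iii) Indistinguishable initial states.* This step applies to every controller (6) with peak at most $M$. Write $\varphi=\mathcal F_0(z^0,\cdot)$. For $x^0\in\mathcal B$ and $d=0$, fact (a) gives $\|\Lambda^{-1}x(h)\|\le3+M$. Partition this cube into $N_0$ cells of diameter at most $c_r\delta$, with $N_0$ independent of $h$.

Suppose that $x^0,\bar x^0\in\mathcal B$ lead to the same cell and that $\varphi(x^0)=\varphi(\bar x^0)$. By (b), a perturbation on $[0,h)$ in one run makes the two states equal at time $h$. The memories are equal too, so with $d=0$ afterwards the runs coincide. Thus $|e_1^\top\Phi(t)(x^0-\bar x^0)|\le2\mathcal E$ for $t\ge h$. By (c),
$$
\text{each fibre of }\varphi|_{\mathcal B}\text{ is covered by }N_0\text{ sets of diameter at most }2\mathcal E/c_o. \tag{11}
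$$

*iv) Lower bound for continuous initialisation.* The argument is of the kind used to estimate Urysohn widths. We need two classical facts [15]:

- Every open cover of a compact subset of $\mathbb R^m$ has a finite open refinement of multiplicity at most $m+1$.
- (Lebesgue) In a finite open cover of an $(m+1)$-dimensional cube with multiplicity at most $m+1$, some member meets two opposite faces.

Restrict $\varphi$ to the cube $\mathcal Q=\{0\}^{n-m-1}\times[-h^{m+1},h^{m+1}]^{m+1}\subset\mathcal B$, and fix $r>2\mathcal E/c_o$. By (11), each fibre $\varphi^{-1}(z)$ lies in a union $O_z$ of $N_0$ relatively open sets of diameter at most $r$. The set $W_z=\mathbb R^m\setminus\varphi(\mathcal Q\setminus O_z)$ is an open neighbourhood of $z$, and $\varphi^{-1}(W_z)\subset O_z$.

Refine the cover $\{W_z\}$ of $\varphi(\mathcal Q)$ to multiplicity at most $m+1$. Take the connected components of the preimages of its members. They are relatively open and cover $\mathcal Q$ with multiplicity at most $m+1$. Each has diameter at most $N_0r$, since each of its coordinate projections is an interval covered by $N_0$ sets of diameter at most $r$.

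Lebesgue's theorem, applied to a finite subcover, gives $N_0r\ge2h^{m+1}$. Hence $\mathcal E\ge c_oh^{m+1}/N_0$.

*v) Estimates for design (7).* Let $m\le n$, $|w_i|\le U$ and $S=\delta+U$. In this step and the next, constants do not depend on $\delta,U,\Gamma,h,x^0$. The scaled error
$$\psi^i(\tau)=\Lambda^{-1}\big(x(t_i+h\tau)-\Phi(h\tau)\hat x^i\big),\qquad 0\le\tau\le1,$$
satisfies $(\psi^i)'=A\psi^i+B(\tilde v_i+d)$, with $\psi^i(0)=(0,\zeta^i)$ and $\Pi\psi^i(1)=\zeta^{i+1}$.

For $m\ge1$ we have $\hat Ae_1=e_1$. Hence, for any constant $w$,
$$
\zeta^{l+1}-we_1=\mathcal N(\zeta^l-we_1)+\kappa_1\hat B(w_l-w)+\pi^l,\qquad\|\pi^l\|\le\delta. \tag{12}
$$
Taking $w=0$ and using $\mathcal N^m=0$, $\zeta^0=0$ and (a), we obtain
$$
\|\psi^i(\tau)\|+|\tilde v_i|\le CS. \tag{13}
$$
For $m=0$, (13) is immediate.

Let $J^i=\hat x^{i+1}-\Phi(h)\hat x^i$. Then
$$
\hat x^i-x^\star(t_i)=\sum_{l<i}\Phi(t_i-t_{l+1})J^l. \tag{14}
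$$
If $m=n$, all $J^i$ vanish. Otherwise $J^i$ consists of the first $\ell=n-m$ components of $\Lambda\psi^i(1)$, followed by zeros. Thus
$$
J^i=h^{m+1}\sigma_ie_\ell+O(Sh^{m+2}),\qquad \sigma_i=\psi^i_\ell(1)=O(S). \tag{15}
$$
Since $\sum_{l\ge0}\|\Phi(t_l)\|\le C/h$, the sum (14) is $O(Sh^m)$. By (13),
$$
\mathcal E\le C\sup_i\|\hat x^i-x^\star(t_i)\|+CSh^n, \tag{16}
$$
where the supremum also runs over all admissible runs. Moreover, $|v|\le C(\|x^0\|+S)$. With $U=0$, this proves the linear upper bound, and both upper bounds for $m\ge n$.

For $m<n$ we need one more estimate. For $i\ge m$,
$$
|\sigma_i-w_i|\le C\Big(\delta+\max_{i-m\le l\le i}|w_l-w_i|\Big). \tag{17}
$$
For $m=0$ this holds because $\sigma_i-w_i$ is the mean of $d$ over the sampling interval. For $m\ge1$, iterate (12) $m$ times with $w=w_i$. This bounds $\|\zeta^i-w_ie_1\|$ by the right side of (17). The function $\Pi\psi^i-w_ie_1$ solves the chain of length $m$ with input $-\kappa^\top(\zeta^i-w_ie_1)+d$, so by (a) it obeys a bound of the same form. Now (17) follows from $\sigma_i=\int_0^1\psi^i_{\ell+1}\,d\tau$.

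*vi) The sine traps its argument.* Use (8), and fix a multiple $i_0$ of $P$. For $i_0\le i\le i_0+P$, put
$$
\theta_i=\frac{e_\ell^\top\Phi(t_{i_0}-t_i)\hat x^i}{\Gamma h^{m+1}}.
$$
For $i_0\le i<i_0+P$ we have $w_i=-U\sin\theta_i$. By (15),
$$
\Gamma(\theta_{i+1}-\theta_i)=g_i\sigma_i+O(Sh),\qquad g_i=e_\ell^\top\Phi(t_{i_0}-t_{i+1})e_\ell\in[\tfrac12,\tfrac32]. \tag{18}
$$
Hence there is $C_1$ with $|\theta_{i+1}-\theta_i|\le C_1S/\Gamma$. Insert this into (17) and enlarge $C_1$. For $i_0+m\le i<i_0+P$, we obtain
$$
\Gamma(\theta_{i+1}-\theta_i)=g_i(-U\sin\theta_i+R_i),\qquad |R_i|\le C_1\big(\delta+US/\Gamma+Sh\big).
$$
Choose, in this order,
$$U=8C_1\delta,\qquad \Gamma=8(m+1)C_1S,\qquad h_0=\min\{T,\,U/(8C_1S)\}.$$
Then $|R_i|<U/2$, and each increment of $\theta$ has modulus at most $1/(m+1)$.

From index $i_0+m$ on, $\theta_i$ decreases whenever $\sin\theta_i\ge\frac12$ and increases whenever $\sin\theta_i\le-\frac12$. Each of these regions consists of intervals of length $2\pi/3>1$, repeating with period $2\pi$. The sequence can therefore neither cross an interval of the first kind upwards nor one of the second kind downwards. Allowing for the first $m$ increments,
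$$
|\theta_i-\theta_{i_0}|\le2\pi+2\qquad\text{for }i_0\le i\le i_0+P. \tag{19}
$$

*vii) Summation.* Constants may now depend on $\delta$. By (15) and (18),
$$J^l=\Gamma h^{m+1}g_l^{-1}(\theta_{l+1}-\theta_l)e_\ell+O(h^{m+2}).$$
Fix $i$ with $i_0<i\le i_0+P$. The vectors $g_l^{-1}\Phi(t_i-t_{l+1})e_\ell$, $i_0\le l<i$, are bounded. Consecutive ones differ by $O(h)$, and there are at most $1/h$ of them. Summation by parts and (19) give
$$
\Big\|\sum_{l=i_0}^{i-1}\Phi(t_i-t_{l+1})J^l\Big\|\le Ch^{m+1}.
$$
Every full block lasts at least $T/2$, and $\Phi$ decays exponentially. Summing over blocks shows that (14) is $O(h^{m+1})$. By (16), $\mathcal E\le Ch^{m+1}$. ∎

### Proof of Theorem 5

Put $\mathcal V=\prod_{j=1}^n\max\{1,h^j/\rho\}$. We show that the least cardinality of $Z$ is comparable to $\mathcal V$.

*i) Lower bound.* The box $\mathcal B$ contains a grid of spacing $3\rho/c_o$ with at least $c\mathcal V$ points. By (11), each fibre of $\varphi$ contains at most $N_0$ of them. Hence $|Z|\ge c\mathcal V/N_0$.

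*ii) A rounded model.* Let $h\le T$ and $\rho'>0$. Define
$$s_j=\min\{\rho',h^{n+1-j}\},\qquad \mathcal L=s_1\mathbb Z\times\dots\times s_n\mathbb Z.$$
Let $\alpha^0$ be the componentwise rounding of $x^0$ to $\mathcal L$, and let $\alpha^{l+1}$ be the rounding of $\Phi(Ph)\alpha^l$. Put
$$\hat x^i=\Phi(\tau_i)\,\alpha^{\lfloor i/P\rfloor}.$$
Compute $v$ from this $\hat x^i$ as in (7), with $m=n$ and $w_i=0$.

We have $\|\zeta^0\|\le1$, and each rounding adds a term of norm at most one to (12). Hence $\|\zeta^i\|\le C_2$, with $C_2$ independent of $h,\rho',x^0$.

Roundings have size at most $\min\{\rho',h\}$ and occur at least $T/2$ apart. Therefore $\|\hat x^i-x^\star(t_i)\|\le C\min\{\rho',h\}$. As in (16), it follows that $\mathcal E\le C_3(\rho'+h^n)$ and $|v|\le C(1+\|x^0\|)$. With $C_0=2C_3$ and $\rho'=\rho/C_0$, we obtain $\mathcal E\le\rho$.

*iii) Storing residues.* Let $\alpha$ be the current lattice point. The memory holds only the residues of the integers $\alpha_j/s_j$ modulo
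$$N_j=\lceil5C_2h^{n+1-j}/s_j\rceil.$$
Thus $|Z|=\prod_jN_j\le C\mathcal V$. We claim that $\alpha$ is the only lattice point with these residues that satisfies
$$
\|\Lambda^{-1}(x(t_i)-\Phi(\tau_i)\alpha)\|\le C_2. \tag{20}
$$

Suppose that two such points differ by $\lambda\ne0$, and let $j$ be the last index with $\lambda_j\ne0$. Equality of the residues gives $\|\lambda\|\ge5C_2h^{n+1-j}$. The largest component of $\lambda$ is among the first $j$, and $\|\Phi(\tau_i)\lambda-\lambda\|\le\frac12\|\lambda\|$. So one of the first $j$ components of $\Phi(\tau_i)\lambda$ has modulus at least $\frac52C_2h^{n+1-j}$. By (20), however, each of them has modulus at most $2C_2h^{n+1-j}$. This contradiction proves the claim.

At $i=0$, the controller computes $\alpha^0$ from the measurement. At every later sample, it recovers $\alpha$ from (20), computes $v$, and stores the residues needed next. Its maps may be defined arbitrarily where (20) has no solution. This is a controller of the form (6), and by induction it reproduces the closed loop of ii). ∎
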